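\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\csp}{c_{\mathcal{SP}}}

\begin{document}

\title{Service provider alliances: a short proof of a corrected stability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen, Cordeiro and Echabbi give a formula for the unique stable imputation of the choreography enactment pricing game. If stability means membership in the bargaining set, as they define it, their theorem is false. We give a short proof of a corrected version. In it, only vendors on affordable paths are paid and bargain, and each objection or counter-objection leaves out exactly one vendor, as in the original argument. We assume that no vendor owns a whole path or lies on every path. The formula then gives the unique stable imputation whenever the budget is at least the total VCG payment. We also find all imputations that are stable in this sense for smaller feasible budgets.
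\end{abstract}

\section{Introduction}

A service choreography combines services sold by independent vendors. A user buys the cheapest combination that does the job, and vendors who act together can raise its price. To recognize such an alliance from observed prices, one needs to know how its members would divide the profit.

Cohen, Cordeiro and Echabbi~\cite{CCE} model this question as a cooperative game. Their main result \cite[Theorem~1]{CCE} says that an explicit vector $x^*$, when it is non-negative, is the unique stable division.

\emph{We do not prove that statement as printed, because it is false.} The vector $x^*$ can lie outside the bargaining set, even with four vendors who own one service each (Example~\ref{ex:unstable}). The argument in~\cite{CCE} examines only objections whose coalition leaves out a single vendor, and smaller coalitions can object successfully.

In this work we prove the theorem for the restricted form of stability that this argument addresses (Definition~\ref{def:local}). Uniqueness needs a further hypothesis, and the budget threshold of \cite[Theorem~2]{CCE} is sufficient. The proof uses no lemma and no outside result. It reduces each objection to one number, the total raise promised to third parties, and obtains existence and uniqueness together. Three examples explain the corrections.

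\section{Problem statement}
\label{sec:problem}

Services are the internal vertices of a directed acyclic graph $G$ with source $s$ and sink $t$. Each service has a non-negative cost and an owner in a set $\SSS$ of $n$ vendors. A \emph{path} always runs from $s$ to $t$, and its cost is the total cost of its services. The user has a budget $p$. A path is \emph{affordable} if it costs at most $p$.

For $X\subseteq\SSS$, let $c^X$ be the least cost of a path whose services all belong to members of $X$, or $\infty$ if there is none. Put $c^{-X}=c^{\SSS\setminus X}$, $c^{-j}=c^{-\{j\}}$ and $\csp=c^{\SSS}$. We assume throughout that:
\begin{itemize}
\item no vendor owns a whole path (the no-monopoly assumption of~\cite{CCE});
\item every $c^{-j}$ is finite (otherwise the formula of~\cite{CCE} is undefined);
\item $p\ge\csp$ (otherwise the user buys nothing).
\end{itemize}
A path avoiding a given vendor has at least two other owners, so $n\ge3$.

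\section{Cooperative game theory}

\subsection{Games and imputations}

A game assigns a value $v(X)$ to each coalition $X\subseteq\SSS$. Write $x(X)=\sum_{k\in X}x_k$. An \emph{imputation} is a vector $x$ with $x(\SSS)=v(\SSS)$ and $x_j\ge v(\{j\})$ for all $j$. The \emph{excess} of $X$ at $x$ is $v(X)-x(X)$. The \emph{core} consists of the imputations at which no excess is positive.

\subsection{The bargaining set}

We use the standard definitions~\cite{AM,DM}. An \emph{objection} of $i$ against $j$ at $x$ is a pair $(\PP,y)$ such that
\[
i\in\PP,\quad j\notin\PP,\quad y(\PP)\le v(\PP),\quad y_i>x_i,\quad y_k\ge x_k\ \ (k\in\PP).
\]
We call $y_k-x_k$ the \emph{raise} promised to $k\in\PP$. A \emph{counter-objection} is a pair $(\QQ,z)$ such that
\[
j\in\QQ,\quad i\notin\QQ,\quad z(\QQ)\le v(\QQ),\quad
z_k\ge y_k\ \ (k\in\QQ\cap\PP),\quad z_k\ge x_k\ \ (k\in\QQ\setminus\PP).
\]
The \emph{bargaining set} consists of the imputations at which every objection has a counter-objection.

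\section{The choreography enactment pricing game}

The game of~\cite{CCE} is
\[
v(X)=\begin{cases}\min(p,c^{-X})-c^X&\text{if $c^X<\infty$ and $c^X\le c^{-X}$,}\\0&\text{otherwise.}\end{cases}
\]
Let $m_j=c^{-j}-\csp\ge0$. Since no vendor owns a path,
\begin{equation}\label{eq:values}
v(\{j\})=0,\qquad v(\SSS)=p-\csp,\qquad v(\SSS\setminus\{j\})=p-c^{-j}=v(\SSS)-m_j.
\end{equation}
Let $A$ be the set of vendors with a service on an affordable path, and let $B=\{j:m_j>0\}$. A member of $B$ has a service on every cheapest path, so $B\subseteq A$. Define
\[
p^*=\csp+\sum_{j\in A}m_j=\sum_{j\in B}c^{-j}-(|B|-1)\,\csp .
\]

The three conditions of \cite[Theorem~1]{CCE} are:
\begin{itemize}
\item[(C1)] $x_j=0$ for $j\notin A$;
\item[(C2)] $x_j=\frac{v(\SSS)}{|A|}+c^{-j}-\frac1{|A|}\sum_{k\in A}c^{-k}$ for $j\in A$;
\item[(C3)] $c^{-j}\ge\frac1{|A|}\bigl(\csp-p+\sum_{k\in A}c^{-k}\bigr)$ for $j\in A$.
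\end{itemize}
Let $x^*$ be the vector defined by (C1) and (C2). Substituting $c^{-k}=\csp+m_k$ gives
\begin{equation}\label{eq:xstar}
x^*_j=m_j+\frac{p-p^*}{|A|}\qquad(j\in A).
\end{equation}
Thus $x^*(\SSS)=v(\SSS)$. Condition (C3) says that $x^*\ge0$, that is, that $x^*$ is an imputation. It holds if $p\ge p^*$. When $A\ne B$, some $j\in A$ has $m_j=0$, so (C3) is equivalent to $p\ge p^*$.

\section{Stable coalitions in the pricing game}

The following definition allows the objections and counter-objections considered in \cite[Lemma~4]{CCE}. It imposes (C1), which does not follow from membership in the bargaining set (Example~\ref{ex:dummy}) and is vacuous when $A=\SSS$.

\begin{definition}\label{def:local}
An imputation is \emph{locally stable} if it satisfies (C1) and, for all distinct $i,j\in A$, every objection $(\SSS\setminus\{j\},y)$ of $i$ against $j$ has a counter-objection $(\SSS\setminus\{i\},z)$.
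\end{definition}

\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:problem}:
\begin{enumerate}
\item if $p\ge p^*$, then $x^*$ is the unique locally stable imputation;
\item if $p<p^*$, then an imputation $x$ is locally stable if and only if $x_j\le m_j$ for all $j\in\SSS$.
\end{enumerate}
In particular, if \textup{(C3)} holds, then $x^*$ is locally stable. If also $A\ne B$, no other imputation is.
\end{theorem}

\begin{proof}
Let $x$ be an imputation satisfying (C1). By~\eqref{eq:values}, the excess of $\SSS\setminus\{j\}$ is $e_j=x_j-m_j$, and $\sum_{j\in A}e_j=p-p^*$.

In an objection $(\SSS\setminus\{j\},y)$ of $i$ against $j$, let $b$ be the total raise promised to the vendors other than $i$. The possible values are exactly $0\le b<e_j$. Indeed, $i$ must keep a positive part of $e_j$, and it can offer $b$ to a third vendor and keep $e_j-b$. To counter, $\SSS\setminus\{i\}$ must pay the same raises out of its own excess, which is possible exactly when $b\le e_i$. So $x$ is locally stable if and only if
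\[
e_j>0\ \Longrightarrow\ e_i\ge e_j\qquad\text{for all }i,j\in A.
\]
Taking $e_j$ largest, we see that this means: \emph{the numbers $e_j$, $j\in A$, are all equal or all non-positive.}

If $p\ge p^*$, their sum is non-negative, so the second alternative implies the first. By~\eqref{eq:xstar}, the first says that $x=x^*$, and $x^*$ is an imputation. If $p<p^*$, their sum is negative, so the first alternative implies the second, which says that $x_j\le m_j$ on $A$. Outside $A$ this inequality is (C1).

Finally, (C3) makes $x^*$ an imputation with equal $e_j$ on $A$, and gives $p\ge p^*$ when $A\ne B$.
\end{proof}

The vector $x^*$ is obtained from $n+2$ shortest path computations: one from $s$ and one towards $t$ give $\csp$ and $A$, and one per vendor gives $c^{-j}$. For $p\ge p^*$, comparing observed profits with $x^*$, which is the idea of the detection algorithm in~\cite{CCE}, is therefore an exact test of local stability.

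In \cite[Theorem~2]{CCE}, $p^*$ is presented as the threshold for the existence of a stable imputation. For local stability it is the threshold for uniqueness.

\begin{theorem}\label{th:threshold}
Under the assumptions of Section~\ref{sec:problem}, a locally stable imputation exists. If $p>\csp$ and $|B|\ge2$, it is unique if and only if $p\ge p^*$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} settles the case $p\ge p^*$. For $p<p^*$, it shows that the imputation
\[
x_j=\frac{p-\csp}{p^*-\csp}\,m_j
\]
is locally stable. If $p>\csp$, then $0<x_j<m_j$ on $B$. A small transfer between two members of $B$ then gives another one.
\end{proof}

\paragraph{Why the corrections are needed.}
The next examples concern, in turn, the restriction on coalitions, the extra hypothesis for uniqueness, and condition (C1). In each of them (C3) holds and all coalition values are non-negative.

\begin{example}[$x^*$ need not be in the bargaining set]\label{ex:unstable}
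Vendors $1,2,3,4$ own one service each, of cost $1$. The graph is the union of
\[
s\to1\to2\to t,\qquad s\to1\to3\to t,\qquad s\to4\to2\to t,
\]
and it has no other path. Let $p=10$. Then $A=\SSS$, $B=\emptyset$, $p^*=2$ and $x^*=(2,2,2,2)$.

The coalition $\{1,2\}$ owns a path and meets every path, so it has value $8$. Vendor $1$ objects against $3$ using this coalition, with $y_1=3$ and $y_2=5$. A counter-objection must pay vendor $3$ at least $2$. The only coalition of positive value that contains $3$ and avoids $1$ is $\{2,3,4\}$. It has value $8$ and would have to pay $5+2+2=9$. Hence $x^*$ is not in the bargaining set.

Every game with $v\ge0$ and $v(\{j\})=0$ for all $j$ has a non-empty bargaining set~\cite{DM,Peleg}. So (C1)--(C3) are neither sufficient nor necessary for membership in it.
\end{example}

\begin{example}[(C3) alone does not give uniqueness]\label{ex:many}
Take three vendors and four internally disjoint paths. One path has three services of cost $1$, one per vendor. Each pair of vendors also has a path with two services of cost $2$, one per member. Let $p=4$. Then $A=B=\SSS$, $p^*=6$ and $x^*=(\frac13,\frac13,\frac13)$.

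Here $v(\SSS)=1$ and all other values are $0$. No imputation admits an objection, so every imputation is stable in both senses. Since $p<p^*$, this also refutes the ``only if'' part of \cite[Theorem~2]{CCE}.
\end{example}

\begin{example}[the bargaining set does not imply (C1)]\label{ex:dummy}
We use a majority game with a dummy player, an idea taken from~\cite{PS}. There are six vendors, and all paths are internally disjoint. Each triple in $\{1,\dots,5\}$ has a path with three services of cost $1$, one per member. Vendors $1$ and $6$ share one more path, of cost $10$. Let $p=9$, so that $A=\{1,\dots,5\}$. Then $v(X)=6$ if $|X\cap A|\ge3$, and $v(X)=0$ otherwise.

Consider an objection $(\PP,y)$ of $i$ against $j$ at $x=(1,\dots,1)$. Put $r=|\PP|-1\in\{2,3,4\}$. The raises total at most $5-r$. Let $k$ have the largest raise in $\PP\setminus\{i\}$. The raises in $\PP\setminus\{i,k\}$ then total at most $(1-\frac1r)(5-r)<2$. The coalition $\SSS\setminus\{i,k\}$ contains $j$ and has excess $2$, so it can counter. Thus $x$ is in the bargaining set although $x_6>0$, contrary to \cite[Lemma~3]{CCE}.
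\end{example}

\paragraph{What remains true for the bargaining set.}
In Example~\ref{ex:unstable}, a small coalition has a larger excess than those that leave out one vendor. For $p\ge p^*$, this is the only way in which $x^*$ can fail to be in the bargaining set.

\begin{proposition}\label{prop:full}
Let $p\ge p^*$ and $\tau=(p-p^*)/|A|$. If no coalition has excess greater than $\tau$ at $x^*$, then $x^*$ is in the bargaining set.
\end{proposition}

\begin{proof}
Let $(\PP,y)$ be an objection of $i$ against $j$. Its raises total at most $\tau$. Since $v(\PP)>0$, the set $\PP$ meets $A$. Choose $k\in\PP\cap A$, with $k=i$ if $i\in A$. Then $\QQ=(A\cup\{j\})\setminus\{k\}$ contains $j$ and avoids $i$.

As $c^{-k}\le p^*\le p$, a cheapest path avoiding $k$ is affordable, so $c^{\QQ}=c^{-k}$. An affordable path avoiding $\QQ$ would belong to $k$ alone, so $c^{-\QQ}>p$. Hence $v(\QQ)=v(\SSS)-m_k$. The excess of $\QQ$ is therefore $x^*_k-m_k=\tau$, which pays for the raises.
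\end{proof}

Take the running example of~\cite{CCE}. Its four paths belong to $\{\Lambda,\gamma\}$, $\{\delta,\gamma\}$, $\{\Lambda,\beta\}$ and $\{\delta,\beta\}$. They cost $6$, $12$, $20$ and $23$, and $p=34$. In the order $(\Lambda,\delta,\beta,\gamma)$ we get
\[
m=(6,0,0,14),\qquad p^*=26,\qquad \tau=2,\qquad x^*=(8,2,2,16).
\]
Every triple has excess $2$. The only smaller coalitions of non-zero value are $\{\Lambda,\gamma\}$ and $\{\delta,\gamma\}$, with excesses $17-24$ and $8-18$. So in that example $x^*$ does belong to the bargaining set.

\section{Comparison with a truthful mechanism}

The VCG mechanism for buying a path~\cite{NR} selects a cheapest one. If the services of vendor $j$ on that path cost $a_j$ in total, then $j$ is paid $c^{-j}-(\csp-a_j)$. The link observed in \cite[Theorem~3]{CCE} takes the following form.

\begin{theorem}
Under the assumptions of Section~\ref{sec:problem}, the total VCG payment is $p^*$. At $p=p^*$, the unique locally stable imputation gives each vendor its VCG profit. If $|B|\ge2$, then $p^*$ is the least budget greater than $\csp$ for which the locally stable imputation is unique.
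\end{theorem}

\begin{proof}
Vendor $j$ is paid $a_j+m_j$, so its profit is $m_j$. The $a_j$ add up to $\csp$, so the payments add up to $p^*$. At $p=p^*$ we have $x^*=m$ by~\eqref{eq:xstar}. Now apply Theorems~\ref{th:main} and~\ref{th:threshold}.
\end{proof}

\section{Related work}

The game, the vector $x^*$, the threshold $p^*$ and the comparison with VCG payments come from Cohen et al.~\cite{CCE}. So does the idea of answering $\SSS\setminus\{j\}$ with $\SSS\setminus\{i\}$. Their proof states a sufficient condition for such an answer and then uses it as a necessary one. Our proof finds the exact condition, which includes the case where no objection of this form exists. An earlier paper by the same authors~\cite{CCE16} treats a scheduling game along similar lines. We make no claim about that game.

Maschler~\cite{Maschler} studied bargaining sets when only coalitions of $1$, $n-1$ and $n$ players are permitted; see also Owen~\cite{Owen}. This is the closest classical setting to Definition~\ref{def:local}, and we claim no priority for the abstract alternative between equal and non-positive excesses. Finding counter-objections by comparing excesses goes back to the kernel of Davis and Maschler~\cite{kernel}.

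Formula~\eqref{eq:xstar} is the egalitarian non-separable contribution rule, applied to $A$. Driessen and Funaki~\cite{DF} relate this rule to the prenucleolus when coalitions of size $n-1$ have the largest excess. Proposition~\ref{prop:full} adapts that condition. Peleg and Sudh\"olter~\cite{PS} examine payments to dummy players in the bargaining set. For the cores of other shortest path games, see Fragnelli et al.~\cite{FGM} and Voorneveld and Grahn~\cite{VG}.

\section{Conclusion}

The formula of~\cite{CCE} does not describe the bargaining set of the pricing game in general. Under the assumptions of Section~\ref{sec:problem}, it does give the unique locally stable imputation once the budget reaches the total VCG payment. Each vendor then receives its VCG profit, and the vendors on affordable paths share the remainder equally. A detection test based on this formula certifies stability against the exclusion of one such vendor. Stability against arbitrary coalitions needs a further check, such as that of Proposition~\ref{prop:full}.

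\end{document}
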